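\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\rsd}{\ensuremath{R_{\mathrm{rand}}}}

\title{Truthful Participatory Budgeting With Ranged Approval Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting (PB) with ranged approval votes, a voter reports a range of acceptable amounts for each project, and her disutility is the total distance of the outcome from these ranges. When every vote is a single allocation, the total disutility can be minimized by a strategyproof rule. We determine what is lost when votes are ranges, assuming that there are $m\ge3$ projects, that money is divisible or comes in equal units, and that the budget is spent exactly. Every strategyproof rule that picks an allocation acceptable to everyone, whenever one exists, is a dictatorship. For divisible money this holds even if the ranges are arbitrarily narrow. As a consequence, the best approximation ratio of a deterministic strategyproof rule for $n\ge2$ voters is exactly $2(n-1)$. We then prove that random serial dictatorship has ratio $O(\log m)$, whatever the number of voters and the budget, and that no universally truthful rule does asymptotically better. For arbitrary sets of permissible costs, a rule that is truthful in expectation achieves $O(\log m)$ if the budget need only hold in expectation, and no such rule beats $n$ if it must always hold.
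\end{abstract}

\section{Introduction}\label{sec: intro}
Participatory budgeting (PB) lets the residents of a community decide how a public budget is divided among projects \cite{aziz}. Many projects can be carried out at several levels of funding, and a voter often knows only roughly which level she wants. To capture this, Sreedurga \cite{sreedurga} introduced \emph{ranged approval votes}, in which a voter gives a lower and an upper bound for every project. That work compares four utilitarian rules computationally and axiomatically. It recommends the rule that minimizes the total \emph{distance disutility}, that is, the amount by which the outcome misses the reported ranges. It does not ask whether voters would report their ranges honestly.

There is good reason to hope that they could be made to. If every vote is a single allocation, distance disutility is the $\ell_1$ distance, and the utilitarian rule with suitable tie-breaking is strategyproof \cite{lindner,goel}. This is the main theoretical argument for knapsack voting. The rule belongs to the large family of strategyproof moving phantom mechanisms \cite{freeman}, which has discrete analogues \cite{discrete} and is the starting point of an active literature \cite{deberg,cembrano}. All of these results assume that a voter has one exact ideal amount for each project. We ask how much survives when she has some tolerance.

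The known impossibility results do not answer this. Dictatorship theorems for several public goods use rich domains, such as all convex quadratic preferences \cite{zhou} or all additive preferences \cite{reffgen}. For $\ell_1$ preferences, Brandt et al.\ \cite{brandt} show that strategyproofness, efficiency, and proportionality are incompatible. The closest result is by Schmidt-Kraepelin et al.\ \cite{discrete}, who obtain a dictatorship when votes are fractional but outcomes must be integral. It disappears when votes and outcomes are on the same scale, as they are here. Work on the strategyproof aggregation of intervals \cite{farfel,yu} concerns a single quantity without a budget.

Our approach to approximation follows the work of Meir et al.\ on strategyproof classification \cite{meirlimits,meirtight,meiralg}. They analyze random and iterated random dictators, and they derive lower bounds from dictatorship theorems. In their setting, a random dictator has a constant ratio when all agents care about the same points, while no constant ratio is possible in general otherwise. A ranged vote is indifferent about some amounts, so it is of the second kind. Our upper bound has to use the structure of the budget constraint.

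\paragraph{Our contributions}
Our main results are for $m\ge3$ projects, money that is divisible or comes in equal units, and a budget that is spent exactly, as in knapsack voting.

First, we prove a dictatorship theorem (Theorem~\ref{the: dictator}). Its only axiom besides strategyproofness is that an allocation lying in everyone's ranges is chosen if there is one. We assume no continuity, anonymity, or neutrality. It is enough to allow ranges of any fixed positive width in the divisible case, and of width two in the discrete case. Thus no non-dictatorial rule for exact votes extends to slightly tolerant voters while keeping both axioms. The best deterministic ratio jumps from $1$ to exactly $2(n-1)$ (Theorem~\ref{the: det}).

Second, we show that randomization removes the dependence on $n$. Random serial dictatorship has ratio at most $8\ln m+41$ (Theorem~\ref{the: upper}). For large electorates, no lottery over strategyproof rules has ratio below $\ln m$ (Theorem~\ref{the: lower}).

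Finally, we turn to the original model of \cite{sreedurga}, which has arbitrary permissible costs and allows money to remain unspent. There, no rule that is truthful in expectation has worst-case ratio below $n$, even for two projects. The ratio $O(\log m)$ is restored if the budget holds in expectation and may be exceeded by one step of one project. Table~\ref{tab: results} collects the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|c|c}
\textbf{Votes} & \textbf{Permissible costs} & \textbf{Spending} & \textbf{Deterministic} & \textbf{Randomized}\\
\hline\hline
Points & divisible or unit steps & $=b$ & $1$ \cite{goel} & $1$\\
\hline
Ranges & divisible or unit steps & $=b$ & $2(n-1)$ & $\Theta(\log m)$\\
\hline
Ranges & arbitrary & $\le b$ & $\ge n$ & $\ge n$\\
\hline
Ranges & arbitrary & $\le b$ in expectation & -- & $O(\log m)$
\end{tabular}
\caption{Best worst-case ratios of truthful rules. Randomized rules are universally truthful in the first two rows and truthful in expectation in the last two.}
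\label{tab: results}
\end{table}

\paragraph{Organization of the paper}
Section~\ref{sec: model} defines the model, the axioms, and the rules. Section~\ref{sec: det} treats deterministic rules and Section~\ref{sec: rand} treats randomized rules. Section~\ref{sec: arbitrary} deals with arbitrary permissible costs.

\section{Model}\label{sec: model}
There are voters $N=\{1,\dots,n\}$ and projects $P=\{1,\dots,m\}$. Project $j$ has a highest cost $c_j$, a positive integer. The budget is an integer $b$ with $0<b<\sum_j c_j$. In a \emph{discrete} instance the permissible costs of $j$ are $0,1,\dots,c_j$. In a \emph{divisible} instance they are all the numbers in $[0,c_j]$. Until Section~\ref{sec: arbitrary}, every instance is of one of these two kinds. An \textbf{\emph{allocation}} is a vector $x$ of permissible costs with $\sum_j x_j=b$, and $X$ is the set of allocations. We write $e_j$ for the unit vectors, and $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

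A \textbf{\emph{vote}} is a box $v=[l,h]$, where $l_j\le h_j$ are permissible costs of $j$. Its distance disutility is
\[
d_v(x)=\sum_{j\in P}\big((l_j-x_j)^++(x_j-h_j)^+\big).
\]
A vote has \emph{peak} $p$ if $p$ is the only allocation in it. An example is the \emph{point vote} $[p,p]$, which we write as $p$. Any vote $[l,p]$ or $[p,h]$ with $p\in X$ also has peak $p$.

For divisible instances fix an arbitrary $\epsilon>0$, and for discrete instances let $\epsilon=2$. A vote is \emph{narrow} if it contains an allocation and $h_j-l_j\le\epsilon$ for all $j$. \emph{Throughout, the set of allowed votes can be any set that includes the narrow votes.} So our negative results need only narrow votes, and our positive results hold for all votes.

A PB rule $R$ maps each profile $(v_1,\dots,v_n)$ of allowed votes to an allocation.

\begin{definition}[Strategyproof]
A PB rule is \emph{strategyproof} if at no profile can a voter $i$ decrease $d_{v_i}$ of the outcome by reporting another vote in place of $v_i$.
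\end{definition}

We use the following consequence repeatedly.
\begin{itemize}
\item[(P)] If a voter can obtain $x$, given the other reports, then she obtains $x$ by reporting any vote with peak $x$.
\end{itemize}

\begin{definition}[Consensual]
A PB rule is \emph{consensual} if it outputs an allocation that lies in all the votes whenever such an allocation exists.
\end{definition}

This is a variant of range-unanimity \cite{sreedurga} that does not prescribe which common allocation to take. It follows from Pareto efficiency.

\begin{definition}[Dictatorial]
A PB rule is \emph{dictatorial} if there is a voter $i$ such that, at every profile, the outcome minimizes $d_{v_i}$ over $X$.
\end{definition}

A randomized rule is \emph{universally truthful} if it is a probability distribution over strategyproof rules. It is \emph{truthful in expectation} if no voter can decrease her expected disutility by misreporting. Let $\OPT=\min_{x\in X}\sum_i d_{v_i}(x)$, the value attained by the distance rule of \cite{sreedurga} on $X$. A rule has \emph{ratio} $\alpha$ if its expected total disutility is at most $\alpha\cdot\OPT$ at every profile. A deterministic rule with a finite ratio is consensual.

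\subsection{The PB Rules}\label{sec: rules}
We use the per-dollar view of Goel et al.\ \cite{goel}. A \emph{unit} is a pair $\omega=(j,r)$ with $0<r\le c_j$ real. We measure sets of units by their total length $|\cdot|$, and identify an allocation $x$ with the set $\{(j,r):r\le x_j\}$, which has length $b$. A voter $i$ with vote $[l,h]$ \emph{supports} $(j,r)$ if $r\le l_j$ and \emph{opposes} it if $r>h_j$. Let $A_i$ and $D_i$ be the sets of units she supports and opposes. Her \emph{mark} $u_i(\omega)$ is $1$ on $A_i$, $-1$ on $D_i$, and $0$ elsewhere. Her disutility for an allocation $W$ is
\begin{equation}\label{eq: units}
|A_i\setminus W|+|D_i\cap W|=|A_i|-\int_W u_i .
\end{equation}
\begin{enumerate}
\item \textbf{Serial dictatorship ($R_\pi$ rule)}: Given an order $\pi$ of the voters, rank the units in decreasing lexicographic order of $(u_{\pi(1)},\dots,u_{\pi(n)})$. Break ties by smaller $j$ and then by smaller $r$. Fund the initial part of the ranking that has length $b$.
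\item \textbf{Random serial dictatorship (\rsd\ rule)}: Run $R_\pi$ for a uniformly random $\pi$.
\end{enumerate}
Marks do not increase with $r$, so the funded set is an allocation.

\begin{proposition}\label{the: serial}
The rule $R_\pi$ is strategyproof and runs in polynomial time. For $n\ge2$, it has ratio $2(n-1)$.
\end{proposition}
\begin{proof}
By \eqref{eq: units}, the outcome $W$ minimizes the disutilities lexicographically in the order $\pi$. Whatever a voter reports, the outcome is lexicographically optimal for her predecessors. If she is truthful, it is her best such allocation. Hence $R_\pi$ is strategyproof.

Let $W^*$ be optimal. Match $W^*\setminus W$ with $W\setminus W^*$ by a length-preserving bijection $\omega\mapsto\omega'$. The total disutility of $W$ exceeds $\OPT$ by the integral of $\sum_i(u_i(\omega)-u_i(\omega'))$. If this sum is nonzero, the first voter who marks the two units differently has $u_i(\omega')>u_i(\omega)$. The sum is then at most $2(n-1)-1$. Moreover, this voter supports $\omega'$ or opposes $\omega$, so such pairs have total length at most $\OPT$. The excess is thus at most $(2n-3)\OPT$.

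\textit{Running Time:} The reported bounds cut the projects into $O(mn)$ intervals with constant marks, and it suffices to sort these.
\end{proof}

\section{Deterministic Rules}\label{sec: det}
Here, we show that dictatorship cannot be avoided.

\begin{theorem}\label{the: dictator}
For any discrete or divisible instance with $m\ge3$, every strategyproof and consensual PB rule is dictatorial. It suffices that the rule be consensual at profiles whose bounds are all rational.
\end{theorem}

The last sentence is needed only for Theorem~\ref{the: lower}. We start with two voters and use option sets, in the tradition of Barber\`a and Peleg \cite{barbera}. The idea is that a voter who can keep one project from falling can force a transfer to it from any chosen project, because a range in the other vote decides where the money is taken from.

A \emph{transfer} $(j,k)$ leads from an allocation $q$ to an allocation $p=q+\delta(e_j-e_k)$, where $j\ne k$. Its size $\delta$ is $1$ in the discrete case and lies in $(0,\epsilon/6]$ in the divisible case. Let $\rho=1$ and $\rho=\epsilon/3$ in the two cases, and let $Q(y)=\{x\in\prod_j[0,c_j]:\|x-y\|_\infty\le\rho\}$. Note that the reflection $x\mapsto c-x$ turns an instance into another instance and exchanges lower and upper bounds.

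\subsection{Two Voters}
In this subsection $n=2$, and $R$ satisfies the assumptions of Theorem~\ref{the: dictator}. For a given voter, $\Out(g)$ is the set of outcomes that can arise when she reports $g$. All statements also hold with the two voters exchanged.

\begin{definition}[Holding a project]
A voter \emph{holds $j$ up at} $y\in X$ if, for every $\eta>0$, she has a vote $g$ such that $\Out(g)$ contains an allocation within $\ell_1$ distance $\eta$ of $y$, but no $x\in Q(y)$ with $x_j\le y_j-\eta$. She \emph{holds $j$ down at} $y$ if the same is true with $x_j\ge y_j+\eta$ in place of $x_j\le y_j-\eta$.
\end{definition}

\begin{lemma}\label{lem: exclusion}
Let a transfer $(j,k)$ lead from $q$ to $p$, and suppose that voter $1$ holds $j$ up or $k$ down at $p$. Then:
\begin{enumerate}
\item[(a)] there is a vote $v$ with peak $q$ such that $R(v',v)=p$ for every vote $v'$ with peak $p$;
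\item[(b)] voter $2$ holds neither $j$ down nor $k$ up at $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By reflection, assume that voter $1$ holds $j$ up. Let $v=[p\wedge q,q]$. Take $\eta<\delta$, let $g$ be the corresponding vote of voter $1$, and let $x=R(g,v)$. Voter $2$ can obtain an allocation within $\eta$ of $p$, so
\begin{equation}\label{eq: close}
d_v(x)\le d_v(p)+\eta=\delta+\eta .
\end{equation}
We first check that $x\in Q(p)$. Let $\mu=\sum_\ell((p\wedge q)_\ell-x_\ell)^+$. As $x$ and $q$ have the same sum,
\[
d_v(x)=\mu+\sum_\ell(x_\ell-q_\ell)^+=\mu+\sum_\ell(q_\ell-x_\ell)^+\ge2\mu .
\]
Hence $\mu<\delta$, which means $\mu=0$ in the discrete case. In both cases, $\|x-p\|_\infty\le\sum_\ell(p_\ell-x_\ell)^+\le\delta+\mu\le\rho$.

The choice of $g$ now gives $x_j-q_j>\delta-\eta$. Since $d_v(x)\ge\sum_{\ell\ne k}|x_\ell-q_\ell|$, inequality \eqref{eq: close} yields $|x_j-p_j|\le\eta$ and $\sum_{\ell\ne j,k}|x_\ell-p_\ell|\le2\eta$. As $x$ and $p$ have the same sum, $\|x-p\|_1\le6\eta$. So against $v$, voter $1$ can get arbitrarily close to $p$. If her vote has peak $p$, her disutility must therefore be zero. This proves (a).

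Suppose (b) fails. Apply (a) to voter $2$ and the transfer $(k,j)$ from $p$ to $q$. We get a vote $v'$ with peak $p$ such that $R(v',v)=q$, contradicting (a).
\end{proof}

In the divisible case, call a project $j$ \emph{loose} at $y$ if $0<y_j<c_j$ and also $0<y_k<c_k$ for some $k\ne j$.

\begin{lemma}\label{lem: dichotomy}
\begin{enumerate}
\item[(a)] In the discrete case, if a transfer $(j,k)$ leads from $q$ to $p$, then voter $1$ holds $j$ up at $p$ or voter $2$ holds $j$ down at $q$.
\item[(b)] In the divisible case, if $j$ is loose at $y$, then voter $1$ holds $j$ up at $y$ or voter $2$ holds $j$ down at $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_1$ and $g_2$ be disjoint narrow votes with rational bounds, for voters $1$ and $2$. Since $R$ is consensual, $\Out(g_i)$ contains every rational allocation in $g_i$. The outcome $R(g_1,g_2)$ lies outside one of the two votes. By strategyproofness, $\Out(g_1)\cap g_2=\emptyset$ or $\Out(g_2)\cap g_1=\emptyset$.

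For (a), take $g_1=\{x\in Q(q):x_j\ge p_j\}$ and $g_2=\{x\in Q(p):x_j\le q_j\}$.

For (b), let $0<\eta\le\rho$. As $j$ is loose, there are rational allocations $y^+$ and $y^-$ within $\ell_1$ distance $\eta$ of $y$ with $y^-_j<y_j<y^+_j$. Take a narrow vote $Q'\supseteq Q(y)$ with rational bounds, and let $g_1=\{x\in Q':x_j\ge y^+_j\}$ and $g_2=\{x\in Q':x_j\le y^-_j\}$. Then one of the voters has the required vote for this $\eta$. The same voter does so for arbitrarily small $\eta$, and a vote that works for $\eta$ works for all larger values.
\end{proof}

The next proof spreads this local power over all of $X$. It is where the third project is needed.

\begin{lemma}\label{lem: two}
Theorem~\ref{the: dictator} holds for $n=2$.
\end{lemma}
\begin{proof}
Call a voter \emph{strong} if she holds $j$ up at $y$ whenever a transfer $(j,k)$ leads to $y$ (discrete case), or whenever $j$ is loose at $y$ (divisible case). We first show that some voter is strong.

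\paragraph{Discrete case}
For a transfer $(j,k)$ from $q$ to $p$, Lemmas~\ref{lem: exclusion}(b) and~\ref{lem: dichotomy}(a) show that the following four statements are equivalent: voter $1$ holds $j$ up at $p$; voter $1$ holds $k$ down at $p$; voter $2$ does not hold $j$ down at $q$; voter $2$ does not hold $k$ up at $q$. Call their truth value the \emph{status} of the transfer. Two transfers out of $q$ that share a recipient or a donor have the same status.

Any two transfers $(j,k)$ and $(j',k')$ out of $q$ are linked in this way through $(j,k')$ or $(j',k)$, unless $(j',k')=(k,j)$. In that case, a third project $\ell$ can receive or donate at $q$, and we use the chain
\[
(j,k),(\ell,k),(\ell,j),(k,j)\qquad\text{or}\qquad(j,k),(j,\ell),(k,\ell),(k,j).
\]
So all transfers out of an allocation have the same status. By the same argument, so do all transfers into an allocation. If a transfer joins $q$ and $p$, a third project gives an allocation that is one transfer away from both. Hence the transfers out of $q$ and out of $p$ have the same status. Since transfers connect $X$, the status is constant. If it is true, voter $1$ is strong. Otherwise, voter $2$ is strong.

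\paragraph{Divisible case}
Lemmas~\ref{lem: exclusion}(b) and~\ref{lem: dichotomy}(b) give the following.
\begin{itemize}
\item[$(*)$] Let a transfer $(j,k)$ lead from $q$ to $p$, and let voter $2$ hold $j$ down or $k$ up at $q$. Then at $p$ she holds $j$ down if $j$ is loose, and she holds $k$ up if $k$ is loose.
\end{itemize}
Call an allocation \emph{interior} if all projects are loose at it. For distinct $j,k,\ell$, the transfers
\[
(j,k),\ (j,\ell),\ (k,\ell),\ (k,j),\ (\ell,j),\ (\ell,k),
\]
all of the same small size, lead from an interior allocation back to itself. Consecutive ones share a recipient or a donor. By $(*)$, if voter $2$ holds $j$ down or $k$ up there, then she holds $\ell$ down and $k$ up there. Varying $j,k,\ell$, we see that if she holds one project in one direction there, then she holds every project in both directions. Any two interior allocations are joined by finitely many transfers through interior allocations. So by $(*)$, she then holds every project in both directions at every interior allocation.

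Suppose voter $1$ is not strong. By Lemma~\ref{lem: dichotomy}(b), voter $2$ holds some loose $j$ down at some $y$. Let $k\neq j$ also be loose at $y$. Starting at $y$, make small transfers $(j,\ell)$ for each $\ell$ with $y_\ell=c_\ell$, then $(j,k)$, and then $(\ell,k)$ for each $\ell$ with $y_\ell=0$. Both $j$ and $k$ stay loose. By $(*)$, we reach an interior allocation at which voter $2$ holds $k$ up. So the previous paragraph applies.

Now take any $y$ and any two projects $j,k$ that are loose at $y$. We can reach $y$ from an interior allocation by small transfers $(k,\ell)$ for each $\ell$ with $y_\ell=0$, then $(k,j)$, and then $(\ell,j)$ for each $\ell$ with $y_\ell=c_\ell$. By $(*)$, voter $2$ holds $j$ up at $y$. Thus she is strong.

\paragraph{A strong voter is a dictator}
Say voter $1$ is strong, and suppose that some $x\ne p$ can arise when she reports the point $p$. Choose $j,k$ with $x_j<p_j$ and $x_k>p_k$. A transfer $(j,k)$, small enough in the divisible case, leads from $x$ to an allocation $y$ that is closer to $p$ and at which she holds $j$ up. By Lemma~\ref{lem: exclusion}(a), there is a vote $v$ with peak $x$ such that $R(y,v)=y$. By (P), $R(p,v)=x$. So she gains by reporting $y$ instead of $p$, a contradiction. Hence she can always obtain any allocation, and strategyproofness makes her a dictator.
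\end{proof}

\subsection{Any Number of Voters}
It remains to rule out rules in which power belongs to majorities.

\begin{lemma}\label{lem: three}
For $m\ge3$ and $n=3$, no strategyproof rule outputs $p$ whenever two voters report the same point $p$.
\end{lemma}
\begin{proof}
Suppose $R$ does. By (P), it outputs $p$ whenever two votes have peak $p$. After reflecting if necessary, some allocation $q$ admits transfers $(j,k)$ and $(\ell,k)$ of the same size $\delta$, with $j\ne\ell$. Write $q^\lambda=q+\lambda(e_j-e_k)$, and let $p=q^\delta$ and $v_3=[p\wedge q,p\vee q]$. The allocations in $v_3$ have the form $q^\lambda$ with $0\le\lambda\le\delta$. If voter $3$ reports $v_3$ and another vote has its peak in $v_3$, then the outcome lies in $v_3$, because voter $3$ could obtain that peak.

Thus $R(p,q,v_3)=q^\gamma$ for some $\gamma$. Exchanging voters $1$ and $2$, together with $p$ and $q$ and with $j$ and $k$, we may assume $\gamma>0$. Let
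\[
x=q^\gamma,\qquad y=q+\gamma(e_\ell-e_k),\qquad v_1=[y,y\vee x],\qquad v_2=[q,q\vee y].
\]
The votes $v_1$ and $v_2$ have peaks $y$ and $q$, and
\[
d_{v_1}(q^\lambda)=\gamma+|\gamma-\lambda|+(\lambda-\gamma)^+,\qquad d_{v_2}(q^\lambda)=d_q(q^\lambda)=2\lambda .
\]
By (P), $R(x,q,v_3)=x$. The votes $q$ and $v_2$ rank the allocations in $v_3$ in the same strict order, so $R(x,v_2,v_3)=x$. Since $x$ is the unique best allocation in $v_3$ for $v_1$, we get $R(v_1,v_2,v_3)=x$. Here voter $2$ has disutility $2\gamma$. By reporting $y$, she obtains $y$ and has disutility $\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the: dictator}]
If $n=1$, the voter can obtain every rational allocation. These are dense in $X$, so she is a dictator. Let $n\ge2$. Say that a set of voters \emph{wins} if the outcome is $p$ whenever all its members report the same point $p$.

Given a partition of $N$ into blocks, we obtain a rule with one voter per block by letting all members of a block report the same vote. It is strategyproof, as we see by changing their reports one at a time, and it is consensual at rational profiles. For two blocks $C$ and $N\setminus C$, it has a dictator by Lemma~\ref{lem: two}, say $C$. Suppose $C$ reports the point $p$, the others report arbitrarily, and the outcome is $x$. By (P), the outcome remains $x$ as the others switch to the point $x$ one at a time. So $x=p$. Thus exactly one of two complementary nonempty sets wins.

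Let $C\ne N$ be a minimal winning set. If $|C|\ge2$, split it into nonempty sets $C_1$ and $C_2$. None of $C_1$, $C_2$, and $N\setminus C$ wins, so the union of any two of them wins. This contradicts Lemma~\ref{lem: three}. Hence a single voter wins, and she is a dictator by strategyproofness.
\end{proof}

\begin{theorem}\label{the: det}
For any discrete or divisible instance with $m\ge3$ and $n\ge2$, the best ratio of a deterministic strategyproof rule is exactly $2(n-1)$.
\end{theorem}
\begin{proof}
Proposition~\ref{the: serial} gives the upper bound. A strategyproof rule with a finite ratio has a dictator by Theorem~\ref{the: dictator}. Let a transfer of size $\delta$ lead from $q$ to $p$. The dictator reports $[p,p\vee q]$ and everyone else reports $q$. The outcome $p$ has total disutility $2\delta(n-1)$, whereas $q$ has total disutility $\delta$.
\end{proof}

Two assumptions of Theorem~\ref{the: dictator} deserve comment. For $m=2$, let $[\alpha_i,\beta_i]$ be the values of $x_1$ that are best for voter $i$. The rule $x_1=\min(\max_i\alpha_i,\min_i\beta_i)$ is anonymous, strategyproof, and consensual. Exact spending is needed too. Let $b=1$ in a discrete instance, and allow the budget to remain unspent. Fund the first project whose first unit of money nobody opposes and every voter with a positive lower bound supports. If there is none, fund nothing. This rule has the same three properties.

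\section{Randomized Rules}\label{sec: rand}
Here, we show that the best ratio of a universally truthful rule is $\Theta(\log m)$.

\subsection{The Rule \rsd}
\begin{theorem}\label{the: upper}
For any discrete or divisible instance, \rsd\ is universally truthful and has ratio $8\ln m+41$.
\end{theorem}

Universal truthfulness follows from Proposition~\ref{the: serial}. The difficulty with the ratio is that an early voter who disagrees with the optimum can displace units that very many later voters support. These units can have many different levels of support, and we must avoid paying once for each level.

Fix a profile. Let each voter \emph{arrive} repeatedly, at the times of an independent Poisson process of rate $1$. The order $\pi$ of first arrivals is uniform. Comparing two units lexicographically along the whole sequence of arrivals is the same as comparing them along $\pi$. We use the Mecke equation \cite[Theorem~4.1]{last}: if $\Pi$ is the set of arrivals $(i,s)$, then for every measurable $F\ge0$,
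\begin{equation}\label{eq: mecke}
\E\sum_{(i,s)\in\Pi}F(i,s,\Pi)=\sum_{i\in N}\int_0^\infty\E\,F\big(i,s,\Pi\cup\{(i,s)\}\big)\,ds .
\end{equation}

Let $a(\omega)$ and $o(\omega)$ be the numbers of supporters and opponents of $\omega$. Let $w(t)$ be the largest $a(\omega)$ among the units with no supporter arriving in $[0,t)$, or $0$ if there is no such unit. Put $\kappa=2\ln m+9$. The next lemma uses the argument of Bollob\'as and Thomason \cite{bollobas} that monotone events have thresholds.

\begin{lemma}\label{lem: hitting}
Let $\mathcal F$ be a nonempty family of sets of voters that is closed under supersets. Let $S$ be the first time at which the set of voters who have arrived belongs to $\mathcal F$. Then $\E[S\,w(S)]\le\kappa$.
\end{lemma}
\begin{proof}
If $\emptyset\in\mathcal F$, then $S=0$. Otherwise, choose $t_0$ with $\Pr[S>t_0]=1/e$, and let $t_k=2^kt_0$ for $k\in\mathbb Z$. Disjoint time windows are independent, so $\Pr[S>rt]\le\Pr[S>t]^r$ for every positive integer $r$. For $k\ge0$, this gives
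\[
\Pr[S>t_k]\le e^{-2^k},\qquad \Pr[S\le t_{-k}]\le1-e^{-2^{-k}}\le2^{-k}.
\]
Define $K$ by $t_K<S\le t_{K+1}$. Then $\E|K|\le\sum_{k\ge1}(e^{-2^k}+2^{1-k})<2.2$.

Let $Y_k=t_kw(t_k)$. The sets of supporters of the units of one project are nested. If $Y_k>y$, then for some project, the smallest such set with more than $y/t_k$ members has no arrival before $t_k$. Hence $\Pr[Y_k>y]\le me^{-y}$, and so $\E(Y_k-\ln m-|k|)^+\le e^{-|k|}$. Since $w$ is nonincreasing, $S\,w(S)\le2Y_K$. Therefore
\[
\E[S\,w(S)]\le2\Big(\ln m+\E|K|+\sum_{k\in\mathbb Z}e^{-|k|}\Big)\le\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the: upper}]
Let $W$ be the outcome and $W^*$ an optimal allocation. Put $L_i=|A_i\setminus W^*|$, $L=\sum_iL_i$, and $M=\sum_i|D_i\cap W^*|$. Then $\OPT=L+M$, and the total disutility of $W$ is at most $\OPT+\int_{W^*\setminus W}a+\int_{W\setminus W^*}o$. We prove that
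\begin{equation}\label{eq: goal}
\E\int_{W^*\setminus W}a\le2M+(2+4\kappa)L .
\end{equation}
The same argument, with the marks negated and with $W$ and $W^*$ replaced by their complements, gives $\E\int_{W\setminus W^*}o\le2L+(2+4\kappa)M$. The ratio is then $5+4\kappa=8\ln m+41$.

\paragraph{Contested units}
For a unit with $a(\omega)\ge1$, let $\tau_1(\omega)<\tau_2(\omega)$ be the first two times at which a supporter arrives, possibly the same one. Call the unit \emph{contested} if an opponent arrives before $\tau_2(\omega)$. This has probability $1-(a/(a+o))^2\le2o/(a+o)$. So the contested units contribute at most $\int_{W^*}2o=2M$ to \eqref{eq: goal}. Let $Z$ be the set of uncontested units of $W^*\setminus W$ with $a(\omega)\ge1$. It remains to show that $\E\int_Za\le(2+4\kappa)L$.

\paragraph{The overflow time}
Let $C(t)$ be the union of the sets $A_i$ over the arrivals in $[0,t]$. Let $T$ be the first time at which $|C(t)|>b$.

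Take $\omega\in Z$. Up to time $\tau_2=\tau_2(\omega)$, it is marked $1$ at $\tau_1$ and $\tau_2$ and $0$ at all other arrivals. Every unit of $W$ is ranked above $\omega$. So every unit of $W$ has
\begin{enumerate}
\item[(i)] a supporter arriving in $[0,\tau_1]$, and
\item[(ii)] a supporter arriving in $[0,\tau_2]\setminus\{\tau_1\}$.
\end{enumerate}
The units of $Z$ with the same marks as $\omega$ also satisfy (i) and (ii). They have positive length and lie outside $W$. Hence $\tau_1(\omega)\ge T$. In particular, $Z$ is empty if $|\bigcup_iA_i|\le b$. We may thus assume the opposite, so that $T$ is almost surely finite.

Let $i^*$ be the voter arriving at $T$, and let $\Lambda$ be the sum of $L_i$ over the arrivals strictly before $T$. Define $T'$ and $w'$ like $T$ and $w$, but with the arrival at $T$ deleted. Let $Z_0=\{\omega\in Z:\tau_1(\omega)=T\}$, and note that $Z\setminus Z_0\subseteq W^*\setminus C(T)$.

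We have $a\le w(T)$ on $Z$. By (ii), $\tau_2\ge T'$ on $Z_0$, and so $a\le w'(T')$ on $Z_0$. If $Z_0$ is nonempty, then (i) gives $W\cup Z_0\subseteq C(T)$. So in all cases $|Z_0|\le|C(T)|-b$, and
\[
|Z|\le|W^*\setminus C(T)|+|C(T)|-b=|C(T)\setminus W^*|\le\Lambda+L_{i^*}.
\]
Distinguishing whether or not $L_{i^*}\le\Lambda$, we obtain
\begin{equation}\label{eq: three}
\int_Za\;\le\;2\Lambda\,w(T)\;+\;2L_{i^*}\,w'(T')\;+\;\ind{\Lambda<L_{i^*}}\int_{W^*\setminus C(T)}a .
\end{equation}

\paragraph{Inserting one arrival}
We bound the three terms using \eqref{eq: mecke}. Let $T_i\le T$ be the first time $t\ge0$ at which $|C(t)\cup A_i|>b$. Lemma~\ref{lem: hitting} applies to $T_i$ and to $T$. If an arrival $(i,s)$ is inserted, the overflow time becomes $\min(T,\max(s,T_i))$. Thus the new arrival comes strictly before the overflow exactly when $s<T_i$, and the overflow is then at $T_i$. For almost every $s$, the new arrival causes the overflow exactly when $T_i<s<T$.

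Inserting an arrival does not increase $w$. Hence
\[
\E[\Lambda\,w(T)]\le\sum_iL_i\int_0^\infty\E\big[\ind{s<T_i}\,w(T_i)\big]\,ds=\sum_iL_i\,\E[T_i\,w(T_i)]\le\kappa L .
\]
If the inserted arrival causes the overflow, deleting it restores the original process. Hence
\[
\E[L_{i^*}\,w'(T')]=\sum_iL_i\,\E[(T-T_i)\,w(T)]\le\kappa L .
\]

For the last term, let $U_i=W^*\setminus(A_i\cup C(T_i))$. Suppose the inserted arrival $(i,s)$ has $T_i<s<T$ and makes the indicator equal to $1$. Then $|C(T_i)\setminus W^*|<L_i$. Since $|A_i\cup C(T_i)|>|W^*|$, we get
\[
|U_i|<|(A_i\cup C(T_i))\setminus W^*|<2L_i .
\]
The integral in \eqref{eq: three} then runs over units of $U_i$ with no supporter arriving by time $s$. Integrating over $s>T_i$, the expectation of the last term is at most
\[
\sum_i\E\Big[\ind{|U_i|<2L_i}\int_{U_i\cap\{a\ge1\}}a(\omega)\big(\tau_1(\omega)-T_i\big)\,d\omega\Big].
\]
Now $T_i$ is a stopping time, and $U_i$ is determined by the arrivals up to $T_i$. Given these arrivals, $\tau_1(\omega)-T_i$ is exponential with rate $a(\omega)$ for each $\omega$ in the integral. So the integrand has conditional mean $1$, and the sum is at most $2L$.

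Substituting in \eqref{eq: three} gives $\E\int_Za\le(2+4\kappa)L$, which proves \eqref{eq: goal}.
\end{proof}

\subsection{A Matching Lower Bound}
After a dictator has spoken, the remaining voters face a smaller instance, which has a dictator of its own. This lets us force the behavior of a serial dictatorship on any rule. Let $H_{m-1}=\sum_{r=1}^{m-1}1/r$, which exceeds $\ln m$.

\begin{theorem}\label{the: lower}
Let $m\ge3$, and fix highest costs and a budget. Let the permissible costs be divisible, or discrete with $\sum_jc_j\ge b+m-1$. For every $\alpha<H_{m-1}$ and all sufficiently large $n$, no universally truthful rule has ratio $\alpha$.
\end{theorem}
\begin{proof}
Choose a rational $\sigma\in(0,\epsilon]$ and a rational vector $z$ with $0\le z_j\le c_j-\sigma$ and $\sum_jz_j=b-\sigma$. In the discrete case, take $\sigma=1$ and $z$ integral. For $J\subseteq P$, let $B_J$ be the box with range $[z_j,z_j+\sigma]$ for $j\in J$ and $\{z_j\}$ for $j\notin J$. Let $X_J=X\cap B_J$. A voter \emph{vetoes} $j$ if she reports $B_{P\setminus\{j\}}$. This vote is narrow, and its disutility on $X_P$ is $x_j-z_j$.

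Let $g=\lfloor(n-1)/(m-1)\rfloor\ge1$. Take $n$ votes such that one vetoes project $1$, and each other project is vetoed by $g$ or $g+1$ of them. Assign these votes to the voters uniformly at random. The allocation $z+\sigma e_1$ shows that $\OPT\le\sigma$.

There are countably many rational profiles. So if a lottery over strategyproof rules has a finite ratio, then almost surely the rule drawn is consensual at all of them. It suffices to bound the expected total disutility of one such rule $R$ on our random profile.

We reveal the votes one at a time, and let $J$ be the set of projects not yet vetoed. We maintain the invariant that the outcome lies in $X_J$, whatever the unrevealed voters report. First reveal the vote of the dictator of $R$. This establishes the invariant.

Suppose $|J|\ge3$. Fix the revealed votes, and restrict the other voters to boxes inside $B_J$ that contain an allocation. After shifting by $z$ and scaling by $1/\sigma$, this is a strategyproof rule for the projects $J$, with budget $1$ and highest costs $1$. It is consensual at rational profiles, because $X_J$ lies in every revealed vote. By Theorem~\ref{the: dictator}, it has a dictator $i$.

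Voter $i$ can obtain any $p\in X_J$ by reporting it, even against unrestricted reports of the other unrevealed voters. Indeed, if the outcome is $x\in X_J$, then by (P) it remains $x$ when they all switch to the point $x$, and so $x=p$. By strategyproofness, she always gets one of her best allocations in $X_J$. We reveal her vote next, and the invariant is preserved. We stop when $|J|=2$.

The next voter to be revealed depends only on the votes already revealed. So her vote is uniform among the remaining ones. If $J$ consists of project $1$ and $r\ge2$ others, then project $1$ is the next to leave $J$ with probability at least $1/(r(g+1)+1)$. Every allocation in $X_P$ has total disutility at least $\sigma$. If $1\notin J$, every allocation in $X_J$ has total disutility at least $g\sigma$. Hence the ratio is at least
\[
1+(g-1)\Bigg(1-\prod_{r=2}^{m-1}\Big(1-\frac1{r(g+1)+1}\Big)\Bigg).
\]
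As $g\to\infty$, this tends to $1+\sum_{r=2}^{m-1}1/r=H_{m-1}$.
\end{proof}

\section{Arbitrary Permissible Costs}\label{sec: arbitrary}
We now take the model of \cite{sreedurga}. Each project has an arbitrary finite set of permissible integer costs that includes $0$, and all votes with permissible bounds are allowed. An outcome assigns a permissible cost to each project, and it is \emph{valid} if these add up to at most $b$. Here $\OPT$ is the least total disutility of a valid outcome. If the outcome must always be valid, randomization cannot bring the ratio below $n$.

\begin{proposition}\label{the: hard}
Let $n\ge2$ and $b\ge2$, and take two projects with permissible costs $\{0,1,b\}$. If a rule always outputs a valid outcome, is truthful in expectation, and has ratio $\alpha$, then
\[
\alpha\ge\frac{n}{1+n(n-1)/(b-1)} .
\]
This tends to $n$ as $b\to\infty$.
\end{proposition}
\begin{proof}
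Say that a voter \emph{asks $r$ for $j$} if her lower bound for $j$ is $r$, her other lower bound is $0$, and both upper bounds are $b$. Let $\beta=\alpha(n-1)/(b-1)$.

Suppose voters $1,\dots,n-1$ ask $1$ for project $1$, and voter $n$ asks $b$ for project $2$. Then $\OPT\le n-1$, while any valid outcome with $x_1>0$ has total disutility at least $b-1$. So $\Pr[x_1>0]\le\beta$. A voter who asks $1$ for project $1$ has expected disutility $\Pr[x_1=0]$, so no change in her report increases $\Pr[x_1>0]$. Let these voters switch, one at a time, to asking $b$ for project $1$. At the resulting profile, we still have $\Pr[x_1>0]\le\beta$.

The same profile is reached from the one in which voter $n$ asks only $1$ for project $2$. The same argument gives $\Pr[x_2>0]\le\beta$. The expected total disutility is therefore at least $nb(1-\beta)$, whereas $\OPT\le b$. Hence $\alpha\ge n(1-\beta)$, which rearranges to the claim.
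\end{proof}

A small relaxation of the budget removes this obstacle. Let $\Delta$ be the largest gap between two consecutive permissible costs of a project.

\begin{proposition}\label{the: soft}
For arbitrary permissible costs, there is a polynomial-time rule that is truthful in expectation and has ratio $8\ln m+41$. It spends at most $b$ in expectation and always less than $b+\Delta$.
\end{proposition}
\begin{proof}
Treat all projects as divisible, which does not increase $\OPT$. Add a project with highest cost $b$ that stands for unspent money, and give every voter the range $[0,b]$ for it. Run \rsd. The added project has no supporters or opponents, so it does not enter the union bound in Lemma~\ref{lem: hitting}. Thus Theorem~\ref{the: upper} holds with the original $m$.

The units between two consecutive permissible costs have equal marks and are consecutive in the ranking. So at most one original project receives an amount that is not permissible. Round it at random to one of the two neighboring permissible costs, preserving its mean. All bounds are permissible costs, so every possible disutility function is affine between these two costs. Hence rounding changes no expected disutility, whatever is reported. This preserves the ratio and truthfulness in expectation, and the claims on spending follow.
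\end{proof}

\section{Summary}\label{sec: conclusion}
Ranged approval votes look like a small extension of exact budget proposals, but they change what truthful rules can do. With at least three projects, divisible money or unit steps, and exact spending, every strategyproof and consensual rule is dictatorial, and the best deterministic ratio is $2(n-1)$. Drawing the order of the dictators at random brings the ratio down to $O(\log m)$. Up to a constant factor, this is the best possible for universally truthful rules.

Three questions remain open. Our logarithmic lower bound does not cover rules that are only truthful in expectation. It also does not cover rules that may leave money unspent when the costs are divisible or in unit steps. A constant ratio might be possible in either case. Finally, we do not know whether Theorem~\ref{the: dictator} remains true if consensus is required only when all voters report the same point.

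\end{document}
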